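\documentclass[12pt,fleqn]{article}
\usepackage{palatino,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{{\bf s}}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Isp}{I_{\rm spike}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\leftline{\Large\bf Saturating neurons under arbitrary stimuli:}
\leftline{\Large\bf A statistical query dichotomy}
\leftline{\Large\bf and the value of a second trial}
\bigskip
\bigskip\hrule\bigskip

\begin{quote}
A neuron that responds to a few projections of its input can, in principle, be characterized under any stimulus ensemble by maximizing information. We ask when its information can be captured efficiently. We fix a continuous nonlinearity that converges uniformly along rays, and allow arbitrary filters and an arbitrary ensemble of digitized stimuli. The goal is a binned, possibly nonlinear, feature that carries all but $\epsilon$ bits of the information per spike. For methods based on averages over single presentations (statistical queries) we prove a dichotomy. If every limiting rate is the neuron's lowest or highest rate, polynomial time suffices for each fixed $\epsilon$. This covers noisy threshold models of simple and complex cells. Every other nonlinearity in the class requires superpolynomial cost at some fixed $\epsilon$. Divisive normalization is on the hard side. Assuming the hardness of learning with errors, no algorithm of any kind learns it from single presentations in time polynomial in the stimulus size and $1/\epsilon$. With two independent responses to each frame, it can be learned within that time.
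\end{quote}

\section{Introduction}

Much of sensory physiology rests on a model in which a high dimensional stimulus $\s$ acts on a neuron through a few filters:
\begin{equation}\label{model}
P({\rm spike}|\s)\equiv F(\s)=f({\bf e}_1\cdot\s,\dots,{\bf e}_n\cdot\s).
\end{equation}
Here $\s$ has $D$ components and $n\ll D$. Correlation methods fit this model when the stimuli are Gaussian. Sharpee, Rust and Bialek \cite{SRB} proposed to maximize the information carried by trial projections instead. This principle is valid for every stimulus ensemble, and they illustrated it on model simple and complex cells viewing natural scenes. Its statistical properties have since been studied in detail \cite{Paninski,WSP}. The maximization is not convex, however, and its validity does not tell us whether it, or any substitute for it, can be carried out when $D$ is large.

Most computational results for (\ref{model}) assume that the ensemble is Gaussian \cite{BBP,DPLB}, spherical or nearly Gaussian \cite{BPZ}, or log--concave \cite{DKM}. For general ensembles, a monotone Lipschitz $f$ with $n=1$ can be learned at a cost polynomial in the product of the filter and stimulus norms \cite{KS,KKKS}. Kernel methods reach other nonlinearities, at a cost that can be exponential in this product \cite{SSS,GK}. A single noisy threshold can be learned without norm bounds \cite{BFKV,Cohen,DGT}. The superpolynomial lower bounds closest to our problem concern periodic nonlinearities \cite{SZB}, or thresholds whose noise is chosen by an adversary \cite{Daniely,DK,DKMR,Tiegel}. These results do not say which fixed nonlinearities can be handled under every ensemble when the model is exactly correct.

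In this paper we answer that question, in the statistical query model, for a large class of nonlinearities in any number of relevant dimensions. Call a nonconstant continuous function $f:\R^n\to[0,1]$ {\it saturating} if
\begin{equation}
f_\infty(\theta)=\lim_{r\to\infty}f(r\theta)
\end{equation}
exists uniformly over unit vectors $\theta$. Call it {\it extremal} if, in addition, $f_\infty$ takes no values other than $\inf f$ and $\sup f$. With $\Phi$ the Gaussian distribution function, $t_*$ a threshold and $\sigma>0$ a noise level, the two model cells of \cite{SRB} are
\begin{equation}\label{cells}
f=\Phi\Big(\frac{t_1-t_*}{\sigma}\Big),\qquad
f=1-\Phi\Big(\frac{t_*-|t_1|}{\sigma}\Big)\Phi\Big(\frac{t_*-|t_2|}{\sigma}\Big).
\end{equation}
Both are extremal. So is any continuous tuning function that vanishes at infinity, however many peaks it has. A basic model of divisive normalization \cite{CH},
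\begin{equation}\label{norm}
f=\frac{t_1^2}{1+t_1^2+t_2^2},
\end{equation}
is saturating but not extremal. We call (\ref{norm}) the normalized cell.

We show that, among saturating neurons, exactly the extremal ones can be analyzed at polynomial cost under every ensemble. Here the accuracy is fixed, the analysis uses averages over single presentations, and its output may be a nonlinear feature. The shape of $f$ affects the degree of the polynomial, but whether any polynomial suffices is decided by the limiting rates.

We then show that the obstacle can be removed by a change of experiment. In \cite{SRB}, repeated presentations serve to measure the total information. We find that they also have a computational use: two independent responses to each frame make the normalized cell learnable in polynomial time.

\section{Information as a measure of success}

An {\it ensemble} is any probability distribution on vectors $\s\in\mathbb Z^D$ with $|s_i|\le2^B$. The filters are arbitrary real vectors, with no bound on their length. The response $y\in\{0,1\}$ has conditional mean $F(\s)$. Angular brackets denote averages, and $\bar F=\av F$.

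A {\it feature} $h$ is a rule that sorts stimuli into finitely many bins. A histogram of projections is one example. We also allow nonlinear rules, as in \cite{RB}. With $g=\av{F|h}$, the total information per spike and the information in the feature are
\begin{equation}\label{info}
\Isp=\Big\langle\frac F{\bar F}\log_2\frac F{\bar F}\Big\rangle,\qquad
I(h)=\Big\langle\frac g{\bar F}\log_2\frac g{\bar F}\Big\rangle .
\end{equation}
An algorithm {\it succeeds at accuracy $\epsilon$} if, for every ensemble and all filters with $\bar F\ge\epsilon$, it returns with probability at least $2/3$ a feature with $I(h)\ge\Isp-\epsilon$.

We describe access to the data by statistical queries \cite{Kearns}. The algorithm names a function $\psi(\s,y)\in[0,1]$ and receives $\av\psi$ with an arbitrary error of size at most $\tau$. Queries may depend on earlier answers. The histograms and gradients used in \cite{SRB} are built from such averages, as are spike--triggered moments and likelihoods. The {\it cost} of an algorithm is the largest of three numbers: the number of queries, $1/\tau$, and the number of bins.

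We call $f$ {\it tractable} if, for each $\epsilon>0$, some algorithm succeeds at accuracy $\epsilon$ with cost polynomial in $D$ and $B$. The polynomial may depend on $f$ and $\epsilon$. This definition does not charge for computation. Our algorithms nevertheless run in polynomial time, including the time to evaluate their queries and features. By Hoeffding's inequality, they can be run on polynomially many independent frames.

To capture the information it is enough to predict the firing rate.

\begin{lemma}\label{pred}
Suppose $\hat F(\s)\in[0,1]$ and $\av{(\hat F-F)^2}\le\eta^2$. Let $h$ be $\hat F$ rounded down to a multiple of $\eta$. Then $\Isp-I(h)\le3\sqrt\eta/\bar F$.
\end{lemma}

\begin{proof}
We have $\av{|F-g|}\le\av{(F-h)^2}^{1/2}\le2\eta$. On $[0,1]$, $|a\log_2a-b\log_2b|\le2|a-b|^{1/2}$. Apply this and Jensen's inequality to $\bar F\,[\Isp-I(h)]=\av{F\log_2F-g\log_2g}$.
\end{proof}

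For the lower bounds we use two consequences of (\ref{info}). With $\Theta(r)=r\ln r-r+1$, which satisfies $0\le\Theta(r)\le(r-1)^2$,
\begin{equation}\label{bounds}
\Isp=\frac{\av{\Theta(F/\bar F)}}{\ln2},\qquad
I(h)\le\frac{\av{|g-c|}}{\bar F^2\ln 2}\quad\mbox{for all }c\in[0,1].
\end{equation}

We also use two standard facts about linear inequalities.
\begin{enumerate}
\item[(A)] A solvable finite system of linear inequalities in $M$ real unknowns, with integer data bounded by $H$, has a solution whose coordinates are bounded by $(MH)^M$. This is Cramer's rule on a minimal face \cite{Schrijver}.
\item[(B)] Given $R_0>\rho_0>0$, the ellipsoid method proposes ${\rm poly}(M,\log(R_0/\rho_0))$ rational points $w\in\R^M$ in turn, receiving a nonzero rational vector $\hat g$ for each. It runs in polynomial time. At the end, no ball of radius $\rho_0$ inside $\{|w'|\le R_0\}$ lies in all the half--spaces $\{w':(w-w')\cdot\hat g\ge0\}$ \cite{GLS}.
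\end{enumerate}

\section{Results}

Our main result is the following classification.

\begin{theorem}\label{main}
A saturating nonlinearity, in any number of relevant dimensions, is tractable by statistical queries on single presentations if and only if it is extremal.
\end{theorem}

The two directions are Theorems \ref{easy} and \ref{hard}. Theorem \ref{lwe} goes beyond statistical queries for the normalized cell, and Theorem \ref{twice} treats repeated frames.

\subsection{Rescaling an arbitrary ensemble}

Both of our algorithms must control rare stimuli of very large amplitude. The next lemma is a version of the outlier removal method of \cite{BFKV,DV}.

\begin{lemma}\label{round}
Let $x(\s)\in\mathbb Q^M$ be efficiently computable with $|x|\le R$, where $R$ is a positive integer. Let $\lambda,\delta\in(0,1)$ be rational. With cost polynomial in $M$, $1/\delta$ and $\log(R/\lambda)$, and in polynomial time, one can find an invertible matrix $L$, a polynomially bounded $\kappa\ge1$, and a set $G$ of stimuli with $P(G)\ge1-\delta$, such that $|Lx|^2\le\kappa$ on $G$ and
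\begin{equation}\label{white}
|L^{-T}v|^2\le2\av{(v\cdot x)^21_G}+2\lambda|v|^2\qquad\mbox{for all }v\in\R^M .
\end{equation}
\end{lemma}

\begin{proof}
Put $C=L(\av{xx^T1_G}+\lambda I)L^T$. Begin with $L=I/(R+M)$ and with $G$ containing all stimuli, so that ${\rm Tr}\,C\le1$. We will keep $|Lx|^2\le\kappa$ on $G$. Queries then give a symmetric rational estimate $\hat C$ within $1/4$ of $C$ in operator norm.

If $\hat C\succeq\frac34I$, stop. In that case $C\succeq\frac12I$, which is (\ref{white}). Otherwise symmetric Gaussian elimination finds $u$ with $u^T\hat Cu<\frac34|u|^2$, so that $u^TCu<|u|^2$. Replace $L$ by $(I+uu^T/|u|^2)L$. This doubles $\det L$ and raises ${\rm Tr}\,C$ by less than 3. Then delete from $G$ all stimuli with $|Lx|^2>\kappa$, and repeat.

After $j$ steps ${\rm Tr}\,C\le1+3j$. Since $\lambda LL^T\preceq C$,
\[
2^j(R+M)^{-M}=\det L\le[(1+3j)/\lambda]^{M/2}.
\]
Hence $j\le J$ for some $J=O(M\log(2MR/\lambda))$ that does not depend on $\kappa$. By Markov's inequality, each deletion removes probability at most $(1+3J)/\kappa$. Take $\kappa=J(1+3J)/\delta$. The matrix $L$ is a product of polynomially many rational matrices of polynomial size, so the whole computation takes polynomial time.
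\end{proof}

\subsection{Model simple and complex cells}

A polynomial cannot follow a saturating function at large arguments. For an extremal neuron, however, we can arrange that its large errors occur only where the rate is near an extreme, and that they point beyond this extreme. Such errors turn out to push a fit in the correct direction. Our fitting procedure draws on algorithms for noisy thresholds, in particular on their use of cutting planes \cite{Cohen,CKMY} and of weights inversely proportional to the margin \cite{CKMY,CKST}.

\begin{theorem}\label{easy}
Every extremal $f$ is tractable in polynomial time. The feature returned is a single polynomial of the stimulus, clipped and binned, whose degree depends only on $f$ and $\epsilon$. In particular, both cells in (\ref{cells}) are tractable.
\end{theorem}

\begin{proof}
Fix $\delta\le1/4$ with $1/\delta$ an integer. Choose rationals $0\le f_-\le\inf f$ and $\sup f\le f_+\le1$, and set
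\[
\phi=\frac{2f-f_+-f_-}{f_+-f_-},\qquad Y=\frac{2y-f_+-f_-}{f_+-f_-}.
\]
Then $|\phi|\le1$, and $\av{Y|\s}$ is $\phi$ evaluated at the filter outputs. Since $f$ is extremal, we can choose $f_\pm$ and a radius $R$ so that $|\phi(t)|\ge1-\delta$ whenever $|t|\ge R$.

{\it Approximation.} We claim that some polynomial $p$ on $\R^n$ satisfies
\begin{equation}\label{approx}
p\le\phi+\delta/3\ \mbox{ where }\phi<1-\delta,\qquad
p\ge\phi-\delta/3\ \mbox{ where }\phi>-1+\delta .
\end{equation}
The sign of $\phi$ is constant on each component of $\{|t|\ge R\}$. On this set it therefore agrees with the sign of one of $\pm(|t|/2R)^{2N}$ or, when $n=1$, possibly of $\pm(t/2R)^{2N+1}$. Call that polynomial $p_N$. By Weierstrass' theorem, choose a polynomial $p_0$ within $\delta/6$ of $\phi$ on $|t|\le3R$. For large $N$ we have $|p_N|\le\delta/6$ on $|t|\le R$ and $|p_N|\ge1+|p_0|$ on $|t|\ge3R$. Then $p=p_0+p_N$ satisfies (\ref{approx}).

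Let $x(\s)$ list the $M\le(D+1)^{\deg p}$ monomials in $\s$ of degree at most $\deg p$. Call $w^*\in\R^M$ {\it admissible} if $w^*\cdot x$ satisfies (\ref{approx}) at every stimulus, with $\delta/3$ relaxed to $\delta$.

The polynomial $p({\bf e}_1\cdot\s,\dots,{\bf e}_n\cdot\s)$ is linear in $x$. Round the bounds $\phi\pm\delta/3$ outward to multiples of $\delta/3$, and apply (A) to the resulting system. We obtain a solution of bounded length, with a slack of $\delta/3$ in each admissibility condition. Thus the admissible set contains a ball of radius $\rho_0$ inside $\{|w^*|\le R_0\}$. Here $\log R_0$ and $\log(1/\rho_0)$ are known polynomials in $M$ and $B$ that do not depend on the filters.

{\it A pointwise inequality.} For a trial vector $w$ and an admissible $w^*$, define
\[
m=\max\Big(1,\frac{|w\cdot x|}{1-2\delta}\Big),\quad
\hat\phi=\frac{w\cdot x}m,\quad r=\hat\phi-\phi,\quad
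\xi=\frac{(w-w^*)\cdot x}m .
\]
Thus $\hat\phi$ is $w\cdot x$ clipped at $\pm(1-2\delta)$, and $|r|\le2$. We claim that at every stimulus
\begin{equation}\label{key}
r\xi\ge r^2/4+\delta|\xi|-8\delta .
\end{equation}
Write $\xi=\xi_0+\xi_1$, with $\xi_0=\hat\phi-\phi/m$ and $\xi_1=(\phi-w^*\cdot x)/m$.

If $m=1$, then $r\xi_0=r^2$. If $m>1$, suppose by symmetry that $\hat\phi=1-2\delta$. Then $\xi_0$ is a convex combination of $r$ and $1-2\delta$, and $-2\delta\le r\le2$. On this range $r(1-2\delta)\ge r^2/4-3\delta$. So in both cases $r\xi_0\ge r^2/4-3\delta$.

If $|\phi-w^*\cdot x|\le\delta$, then $r\xi_1\ge-2\delta\ge\delta|\xi_1|-3\delta$. If $w^*\cdot x>\phi+\delta$, admissibility forces $\phi\ge1-\delta$. Then $r\le-\delta$ and $\xi_1<0$, so $r\xi_1\ge\delta|\xi_1|$. The remaining case is symmetric. Adding the two bounds and using $|\xi_0|\le2$ gives (\ref{key}).

{\it A cutting plane.} Apply Lemma \ref{round} to the vector $x/m$, with $\lambda$ a power of 2 just below $(|w|+R_0)^{-2}$. Put
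\[
g_w=\av{(\hat\phi-Y)\,1_G\,x/m}.
\]
The components of $Lg_w$ are averages of functions of size $O(\sqrt\kappa)$. Queries therefore give $\hat g$ with $|L(\hat g-g_w)|\le\delta/(2\sqrt\kappa)$.

Take any admissible $w^*$ with $|w^*|\le R_0$, and write $\nu=|L^{-T}(w-w^*)|$ and $X=\av{|\xi|1_G}$. On $G$ we have $|\xi|\le\sqrt\kappa\,\nu$. Hence (\ref{white}) gives $\nu^2\le2\sqrt\kappa\,\nu X+2$, and so $\nu\le2\sqrt\kappa X+2$. It follows that
\[
|(w-w^*)\cdot(\hat g-g_w)|\le\delta(X+1).
\]
By (\ref{key}) and $P(G)\ge1-\delta$,
\[
(w-w^*)\cdot g_w=\av{r\xi1_G}\ge\av{r^2}/4+\delta X-9\delta .
\]
The terms in $X$ cancel, leaving $(w-w^*)\cdot\hat g\ge\av{r^2}/4-10\delta$.

Run the ellipsoid method with these vectors $\hat g$, stopping if one of them is zero. Whenever $\av{r^2}>40\delta$, the vector $\hat g$ is nonzero and its half--space contains the admissible ball. By (B), some proposed $w$ has $\av{r^2}\le40\delta$. The quantity $\av{(\hat\phi-Y)^2}$ differs from $\av{r^2}$ by a constant, so one more query per proposal selects a $w$ with $\av{r^2}\le41\delta$. Undo the affine change of the response and apply Lemma \ref{pred}, with $\delta$ small enough in terms of $\epsilon$.
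\end{proof}

The algorithm does not need a formula for $f$. It uses only $f_\pm$ and a bound on the degree.

\subsection{Cells that saturate at an intermediate rate}

Suppose now that strong stimuli can produce an intermediate rate $c$. Weak stimuli with rates above and below $c$ can be mixed so that their mean rate is also $c$. We will hide the difference between these two kinds of weak stimuli in a very small displacement. Our construction uses the fact that a polynomial of degree $O(\sqrt k)$ can control the central range of a sum of $k$ terms, an idea that appears in \cite{Daniely,DK}. The second moment method for queries goes back to \cite{BFJ}.

\begin{theorem}\label{hard}
Let $f$ be saturating and not extremal. There are constants $c_1,c_2>0$ such that the following holds for all large $k$, all integers $1\le K\le\sqrt k$, and all $D\ge(2k+3)^{8K+4}$. Put $\Lambda=(4/3)^{k/8}$. For every statistical query algorithm of cost at most $\Lambda$ there are an ensemble on $\{0,1\}^D$, filters, and valid answers to the queries for which
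\[
\bar F\ge c_1,\qquad \Isp\ge c_1K/\sqrt k,
\]
while $I(h)\le c_2/\Lambda$ with probability at least $1-1/\Lambda$.
\end{theorem}

With $K=\lfloor\sqrt k\rfloor$, the neuron transmits a constant amount of information, and recovering any fixed fraction of it costs
\[
\exp\big[\Omega\big((\log D/\log\log D)^2\big)\big].
\]
This gives the remaining direction of Theorem \ref{main}. With $K=1$, the cost is $\exp[\Omega(D^{1/12})]$ at an accuracy of order $D^{-1/24}$.

\begin{proof}
Choose $\theta$ with $c=f_\infty(\theta)$ strictly between $\inf f$ and $\sup f$. Choose $t^0,t^1\in\R^n$ with rates $f_0<c<f_1$, and probabilities $\pi_0+\pi_1=1$ with $\pi_0f_0+\pi_1f_1=c$. Put
\[
\gamma=\pi_1(f_1-c)/2=\pi_0(c-f_0)/2\le1/8 .
\]

{\it The ensemble.} Let $Q=2^k+1$. Draw a hidden vector $w\in\mathbb Z^k$ with independent coordinates, each uniform on the $Q$ integers in $[-2^{k-1},2^{k-1}]$.

To generate a frame, draw $a$ uniformly from $\{0,1\}^k$. Independently, let $b$ be 0 with probability $\pi_0/2$, be 1 with probability $\pi_1/2$, and otherwise be uniform on $\{2,\dots,Q-1\}$. Define integers $j,\rho,z$ by
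\[
w\cdot a=Qj+\rho,\quad0\le\rho<Q,\qquad z=\rho+b .
\]
The pair $(a,z)$ has $2k+2$ binary digits. The stimulus lists all products of at most $8K+4$ of these digits, including the empty product, and is padded with zeros. The map from $(a,z)$ to $\s$ does not depend on $w$.

{\it The filters.} The integer $u=z-w\cdot a=b-Qj$ determines both $b$ and $j$. Let $U$ be the set of the $4K+2$ values of $u$ with $b\in\{0,1\}$ and $|j|\le K$. Let $A:\R\to\R^n$ be the interpolating polynomial that equals $t^b$ on $U$, and put
\[
t(u)=A(u)+T\,\theta\prod_{u'\in U}(u-u')^2 .
\]
Since $u$ is linear in the digits, each component of $t(u)$ is a linear function of $\s$. These linear functions are the filters.

If $u\in U$, then $F=f_b$. Only finitely many other values of $u$ can occur, and at each of them $f(t(u))\to c$ as $T\to\infty$. Fix $T$ so that $|F-c|\le2^{-k}$ at all of them. Because $b$ is independent of $j$, we then have $|\bar F-c|\le2^{-k}$.

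{\it The information is present.} For fixed $a$, the variable $w\cdot a$ is symmetric and unimodal, with variance at most $kQ^2/12$. By Chebyshev's inequality and unimodality, $P_w(|w\cdot a|\le KQ)\ge K/(2\sqrt k)$. Put $\alpha=K/(4\sqrt k)$, and call $w$ {\it good} if $P_a(|j|\le K)\ge\alpha$. It follows that $w$ is good with probability at least $\alpha$. For a good $w$, the rate is $f_1$ with probability at least $\alpha\pi_1/2$. By (\ref{bounds}), $\Isp\ge c_1K/\sqrt k$.

{\it Averages do not reveal it.} Define a null experiment in which $a$ and $b$ are as before, $\rho$ is uniform and independent of them, and $y$ is an independent bit with mean $c$. We claim that, for each fixed query $\psi$,
\begin{equation}\label{var}
\mathbb E_w\big(\av\psi_w-\av\psi_{\rm null}\big)^2\le14\,(3/4)^k=14\Lambda^{-8}.
\end{equation}
Regard $\psi$ as a function of $(a,z,y)$, and put $\Delta(a,z)=\psi(a,z,1)-\psi(a,z,0)$. Let $\Psi(a,\rho)$ be the null average of $\psi$ given $(a,\rho)$, minus its null average given $a$. Up to an error of at most $2^{-k}$, the difference in (\ref{var}) equals $\mathbb E_aH(a,w\cdot a)$, where
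\[
H(a,Qj+\rho)=\Psi(a,\rho)+\gamma\,1_{\{|j|\le K\}}\,[\Delta(a,\rho+1)-\Delta(a,\rho)].
\]
The function $H$ does not depend on $w$, and $|H|\le2$.

Sum $H(a,\cdot)$ over any $Q$ consecutive integers. The first term sums to zero. The second telescopes on each of at most two runs of consecutive values of $\rho$, and contributes at most $4\gamma\le1$ in absolute value.

Now take independent $a$ and $a'$. Except with probability $(3/4)^k$, there is a coordinate with $a_i=1$ and $a_i'=0$. As $w_i$ varies, $w\cdot a'$ stays fixed, while $w\cdot a$ runs through $Q$ consecutive integers. Therefore
\[
\mathbb E_w[\mathbb E_aH(a,w\cdot a)]^2
=\mathbb E_{a,a'}\mathbb E_w\,H(a,w\cdot a)H(a',w\cdot a')\le\frac2Q+4\Big(\frac34\Big)^k,
\]
which implies (\ref{var}).

{\it Conclusion.} Answer each query with its null value when that answer is valid, and with its true value otherwise. Fix the random choices of the algorithm and consider its run on null answers. This run specifies at most $\Lambda$ queries and a feature $h$. To the queries add the functions $1_{\{h=l\}}$ and $y1_{\{h=l\}}$, for each bin $l$.

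By (\ref{var}), except with probability $42\Lambda^{-3}$ over $w$, all these functions have true averages within $\Lambda^{-2}$ of their null averages. In that case the actual run is the null run, and
\[
\av{|g-c|}=\sum_l|P(h=l,\,y=1)-c\,P(h=l)|\le2/\Lambda .
\]
By (\ref{bounds}), $I(h)\le c_2/\Lambda$. Finally, average over the algorithm's random choices. For some good $w$ the exceptional probability is at most $42\Lambda^{-3}/\alpha$, which is less than $1/\Lambda$ for large $k$.
\end{proof}

\subsection{A model normalized cell}

For the normalized cell we can give evidence against all efficient algorithms, if the accuracy is allowed to shrink with $D$. In {\it learning with errors} (LWE) one receives independent pairs $(a,z)\in\mathbb Z_q^k\times\mathbb Z_q$ with $a$ uniform. The task is to distinguish the case $z=w\cdot a+e$, for a fixed secret $w$ and small errors $e$, from the case of independent uniform $z$. It is a standard assumption that this takes superpolynomial time for random binary secrets, polynomial $q$, and Gaussian errors of width $q/k^{C}\ge k$, whatever the constant $C$. The assumption is supported by reductions from worst case lattice problems \cite{Regev,BLPRS}. The random rescaling in the next proof is related to devices in \cite{DKMR,Tiegel}.

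\begin{theorem}\label{lwe}
Suppose that some algorithm, given independent single presentations, succeeds for the normalized cell in time polynomial in $D$, $B$ and $1/\epsilon$. Then there is a constant $C$ such that LWE can be solved with constant advantage in time ${\rm poly}(k,\log q)$, for every nonzero binary secret, whenever $q\ge k^C$ and $|e|\le q/k^C$.
\end{theorem}

\begin{proof}
Along the line $t=(2u,2-2u)$, the rate (\ref{norm}) is
\[
\chi(u)=4u^2/(8u^2-8u+5).
\]
This function is Lipschitz, with $\chi(0)=0$, $\chi(1)=4/5$ and $\chi(u)=1/2+O(1/|u|)$. Let $\eta=k^{-C'}$ for a large integer $C'$, and put $C=3C'+2$.

Given a pair $(a,z)$, add an independent uniform number in $[0,1)$ to each coordinate and divide by $q$. Add to $z$ a further noise uniform on $[-\eta^2,\eta^2]$. Reduce all coordinates modulo 1 into $[-\frac12,\frac12)$. Uniform inputs remain uniform. For LWE inputs, the error before the last noise was added is at most $2\eta^3$. So, up to total variation distance $O(\eta)$, we may assume that $a$ is uniform on the cube and
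\[
z=w\cdot a+e+j,
\]
where $e$ is independent and uniform on $[-\eta^2,\eta^2]$, and $j$ is the integer that brings $z$ into range.

Draw $\lambda$ uniformly from $[1,2]$, a bit $b$ with mean $5/8$, and a response $y$ with conditional mean $\chi(b)$. Thus $y$ has mean $1/2$. Form
\[
v=(\lambda a,\ \lambda z+\eta b),\qquad \s=(1,\lfloor v/\eta^3\rfloor).
\]
Here $D=k+2$ and $B=O(\log(1/\eta))$. These steps can be simulated in finite precision with negligible error. For uniform inputs, $(\s,y)$ is within total variation $O(\eta)$ of a pair in which $y$ is an independent fair bit.

For LWE inputs, let $\s_a$ and $s_z$ be the parts of $\s$ that come from $a$ and $z$, and put
\[
u=\eta^2(s_z-w\cdot\s_a)=b+\lambda j/\eta+O(\eta).
\]
Since $\s$ has a constant coordinate, $F=\chi(u)$ is a normalized cell. We claim that $(\s,y)$ is within total variation $O(k\eta)$ of a sample from this cell. On $\{j=0\}$ we have $F=\chi(b)+O(\eta)$, as required. On $\{j\ne0\}$ we have $F=1/2+O(\eta)$. It therefore suffices to show that $\|\mu_0-\mu_1\|=O(k\eta)$, where $\mu_b$ is the law of $v$ given $b$, restricted to $\{j\ne0\}$.

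Fix $e$. The vector $v$ is an invertible linear function of $(\lambda a,\lambda(j+e)+\eta b)$. On the region of pairs $(a,\lambda)$ with a given $j\ne0$, consider the map
\[
\lambda'=\lambda+\eta/(j+e),\qquad a'=\lambda a/\lambda' .
\]
It is injective, has Jacobian $1+O(k\eta)$, and moves each coordinate by $O(\eta)$. If $(a',\lambda')$ lies in the same region, then it gives with $b=0$ the same $v$ that $(a,\lambda)$ gives with $b=1$. A point can leave its region only if a coordinate is within $O(\eta)$ of the end of its range, or if $w\cdot a+e$ is within $O(k\eta)$ of a half integer. Since $w\cdot a$ is uniform modulo 1, these events have total probability $O(k\eta)$. The measures $\mu_0$ and $\mu_1$ have equal mass, and the claim follows.

The variable $w\cdot a+e$ is symmetric and unimodal with variance $O(k)$, so $P(j=0)=\Omega(k^{-1/2})$. Also $\bar F=1/2+O(\eta)$. By (\ref{bounds}), $\Isp\ge2\epsilon$ for a known $\epsilon=\Omega(k^{-1/2})$.

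Run the assumed algorithm at this accuracy, within its time bound. On exact samples from the cell it returns, with probability at least $2/3$, a feature with $I(h)\ge\epsilon$. By (\ref{bounds}), this implies $\av{|g-1/2|}=\Omega(\epsilon)$. If $y$ is an independent fair bit, the same quantity is zero for every feature. Polynomially many fresh samples distinguish these cases. The total number of samples is polynomial in $k$ and $\log(1/\eta)$. For large $C'$, the errors of $O(k\eta)$ per sample therefore add up to $o(1)$.
\end{proof}

\subsection{Presenting each frame twice}

Suppose that each frame yields two responses $y,y'$ that are independent given $\s$, and that queries may depend on $(\s,y,y')$. The product $yy'$ has conditional mean $F^2$, a fact long used to measure the reproducible part of a response \cite{SL}. For any functions $p$ and $q$ of the stimulus,
\begin{equation}\label{pair}
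\av{(p-yq)(p-y'q)\,|\,\s}=(p-Fq)^2 .
\end{equation}
We can thus fit a ratio $p/q$ after clearing its denominator, as in \cite{Levy}, without bias from the spiking noise. The fit is reliable only where $|q|$ is large. We set those stimuli aside and repeat, in the manner of \cite{BFKV,DGT}.

\begin{theorem}\label{twice}
With two conditionally independent responses per frame, every saturating $f$ with $f_\infty(\theta)=f_\infty(-\theta)$ for all $\theta$ is tractable in polynomial time. For the normalized cell, the time and cost are polynomial in $D$, $B$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Fix $\delta\le1/4$ with $1/\delta$ an integer. Under the map $t\mapsto[1:t]$, the function $f$ extends continuously to real projective space. By the Stone--Weierstrass theorem, it is uniformly within $\delta/2$ of a ratio $p_0(t)/(1+|t|^2)^d$ with $\deg p_0\le2d$. For the normalized cell this representation is exact, with $d=1$.

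Let $x(\s)$ list the $M$ monomials of degree at most $2d$. For $u,v\in\R^M$ write $p=u\cdot x$ and $q=v\cdot x$. Round the numbers $F\pm\delta/2$ outward to multiples of $\delta/2$ and apply (A). We obtain a {\it reference pair} $(u,v)$ with
\[
q\ge1,\qquad|p-Fq|\le\delta q
\]
at every stimulus, and with $|u|^2+|v|^2\le R_0^2$. Here $\log R_0$ is a known polynomial in $M$, $B$ and $\log(1/\delta)$.

{\it One round.} Apply Lemma \ref{round} with $\lambda=\delta^2/(2R_0^2)$, and define the quadratic forms
\[
N=\av{(p-Fq)^21_G}+\lambda(|u|^2+|v|^2),\qquad S=\av{q^21_G}.
\]
The reference pair has $S\ge1/2$ and $N\le2\delta^2S$. For every pair, (\ref{white}) and $p^2\le2(p-Fq)^2+2q^2$ give
\begin{equation}\label{ns}
|L^{-T}u|^2+|L^{-T}v|^2\le4N+6S .
\end{equation}
By (\ref{pair}), queries estimate the matrix of the form $3\delta^2S-N$, in the coordinates $(L^{-T}u,L^{-T}v)$, to within $\delta^2/20$ in operator norm. By (\ref{ns}), the estimated form is positive at the reference pair.

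Find any pair at which the estimated form is positive, by symmetric Gaussian elimination. For this pair,
\[
N<3\delta^2S+\delta^2(4N+6S)/20 .
\]
Hence $S>0$ and $N\le4\delta^2S$, and (\ref{ns}) gives $|L^{-T}v|^2\le7S$. Let $\hat F_*$ be $p/q$ clipped to $[0,1]$, or zero if $q=0$. Put $\alpha=1_G\,q^2/(\kappa|L^{-T}v|^2)$. Then
\begin{equation}\label{step}
0\le\alpha\le1,\qquad\av\alpha\ge\frac1{7\kappa},\qquad
\av{\alpha(\hat F_*-F)^2}\le4\delta^2\av\alpha .
\end{equation}

{\it Iteration.} Start with the weight $\omega_0(\s)=1$. In round $i$, apply this procedure to the ensemble reweighted by $\omega_i$, obtaining $\alpha_i$ and $\hat F_i$. Set $\omega_{i+1}=\omega_i(1-\alpha_i)$. Stop when an estimate of $\av{\omega_i}$, accurate to $\delta/4$, is at most $3\delta/4$. Until then $\av{\omega_i}\ge\delta/2$, so reweighted averages can be obtained as ratios of queries.

By (\ref{step}), we stop at a round $J=O(\kappa\log(1/\delta))$, with $\av{\omega_J}\le\delta$. Put $\hat F=\sum_{i<J}\omega_i\alpha_i\hat F_i$. Since $\sum_{i<J}\omega_i\alpha_i+\omega_J=1$, convexity gives
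\[
\av{(\hat F-F)^2}\le\sum_{i<J}\av{\omega_i\alpha_i(\hat F_i-F)^2}+\av{\omega_J}\le4\delta^2+\delta .
\]
Lemma \ref{pred} completes the proof, with $\delta$ a constant times a fixed power of $\epsilon$. Every step is polynomial in $M$, $B$ and $1/\delta$. For the normalized cell, $M=O(D^2)$ at every accuracy.
\end{proof}

\section{Remarks}

For saturating neurons, we have determined when averages over single presentations can capture the information per spike at polynomial cost under every ensemble. They can do so exactly when strong stimuli drive the neuron to its lowest or highest rate. Both model cells of \cite{SRB} meet this condition, and divisive normalization does not. Weighting histograms by a rate averaged over many trials does not avoid the lower bound, since it leaves their expectations unchanged. Theorem \ref{twice} succeeds because it multiplies responses from different trials.

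These results have limits. Our algorithms return an informative nonlinear feature, and we do not claim that they recover the relevant subspace. Except for the normalized cell in Theorem \ref{twice}, our bound on the exponent of $D$ grows as $\epsilon$ decreases. The hard ensembles are artificial and drive the filters over a very wide range, so they do not show that natural scenes are hard. At fixed accuracy, the lower bound is proved only for statistical queries.

Two cases remain open. One is the classification under repeated presentations when $f_\infty$ is not even. The other concerns nonlinearities without uniform radial limits. These include the product of two sigmoids, which at high gain contains the problem of learning an intersection of two half--spaces.

\begin{thebibliography}{99}\small
\bibitem{SRB} T. Sharpee, N. C. Rust and W. Bialek, Maximally informative dimensions: Analyzing neural responses to natural signals, arXiv:physics/0208057. Expanded in {\it Neural Comput.} {\bf 16} (2004).
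\bibitem{Paninski} L. Paninski, Convergence properties of three spike--triggered analysis techniques, {\it Network} {\bf 14} (2003).
\bibitem{WSP} R. Williamson, M. Sahani and J. Pillow, The equivalence of information--theoretic and likelihood--based methods for neural dimensionality reduction, arXiv:1308.3542.
\bibitem{BBP} A. Bietti, J. Bruna and L. Pillaud-Vivien, On learning Gaussian multi--index models with gradient flow, arXiv:2310.19793.
\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna, Computational--statistical gaps in Gaussian single--index models, {\it COLT} (2024).
\bibitem{BPZ} J. Bruna, L. Pillaud-Vivien and A. Zweig, On single index models beyond Gaussian data, arXiv:2307.15804.
\bibitem{DKM} I. Diakonikolas, D. Kane and M. Ma, Robust learning of multi--index models under logconcave distributions via weak partial learners, arXiv:2610.41961.
\bibitem{KS} A. Kalai and R. Sastry, The Isotron algorithm: High--dimensional isotonic regression, {\it COLT} (2009).
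\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade and O. Shamir, Efficient learning of generalized linear and single index models with isotonic regression, arXiv:1104.2018.
\bibitem{SSS} S. Shalev-Shwartz, O. Shamir and K. Sridharan, Learning kernel--based halfspaces with the 0--1 loss, {\it SIAM J. Comput.} {\bf 40} (2011).
\bibitem{GK} S. Goel and A. Klivans, Learning neural networks with two nonlinear layers in polynomial time, {\it COLT} (2019).
\bibitem{BFKV} A. Blum, A. Frieze, R. Kannan and S. Vempala, A polynomial--time algorithm for learning noisy linear threshold functions, {\it Algorithmica} {\bf 22} (1998).
\bibitem{Cohen} E. Cohen, Learning noisy perceptrons by a perceptron in polynomial time, {\it FOCS} (1997).
\bibitem{DGT} I. Diakonikolas, T. Gouleakis and C. Tzamos, Distribution--independent PAC learning of halfspaces with Massart noise, {\it NeurIPS} (2019).
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna, On the cryptographic hardness of learning single periodic neurons, {\it NeurIPS} (2021).
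\bibitem{Daniely} A. Daniely, Complexity theoretic limitations on learning halfspaces, {\it STOC} (2016).
\bibitem{DK} I. Diakonikolas and D. Kane, Near--optimal statistical query hardness of learning halfspaces with Massart noise, {\it COLT} (2022).
\bibitem{DKMR} I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren, Cryptographic hardness of learning halfspaces with Massart noise, {\it NeurIPS} (2022).
\bibitem{Tiegel} S. Tiegel, Hardness of agnostically learning halfspaces from worst--case lattice problems, {\it COLT} (2023).
\bibitem{CH} M. Carandini and D. Heeger, Normalization as a canonical neural computation, {\it Nat. Rev. Neurosci.} {\bf 13} (2012).
\bibitem{RB} K. Rajan and W. Bialek, Maximally informative ``stimulus energies'' in the analysis of neural responses to natural signals, arXiv:1201.0321.
\bibitem{Kearns} M. Kearns, Efficient noise--tolerant learning from statistical queries, {\it J. ACM} {\bf 45} (1998).
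\bibitem{Schrijver} A. Schrijver, {\it Theory of Linear and Integer Programming} (Wiley, 1986).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, {\it Geometric Algorithms and Combinatorial Optimization} (Springer, 1988).
\bibitem{DV} J. Dunagan and S. Vempala, Optimal outlier removal in high--dimensional spaces, {\it J. Comput. Syst. Sci.} {\bf 68} (2004).
\bibitem{CKMY} S. Chen, F. Koehler, A. Moitra and M. Yau, Classification under misspecification: Halfspaces, generalized linear models, and evolvability, {\it NeurIPS} (2020).
\bibitem{CKST} G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian, Learning noisy halfspaces with a margin: Massart is no harder than random, {\it NeurIPS} (2024).
\bibitem{BFJ} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, {\it STOC} (1994).
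\bibitem{Regev} O. Regev, On lattices, learning with errors, random linear codes, and cryptography, {\it J. ACM} {\bf 56} (2009).
\bibitem{BLPRS} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehl\'e, Classical hardness of learning with errors, {\it STOC} (2013).
\bibitem{SL} M. Sahani and J. Linden, How linear are auditory cortical responses?, {\it NIPS} {\bf 15} (2003).
\bibitem{Levy} E. C. Levy, Complex--curve fitting, {\it IRE Trans. Autom. Control} {\bf 4} (1959).
\end{thebibliography}

\end{document}
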